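\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\DD}{\mathbb D}
\newcommand{\TT}{\mathbb T}

\title{The Accuracy-Smoothness Frontier without a Separation Assumption:
Regular and Exceptional Holding Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The I-SSA predictor of Wildi (2026b) tracks an integrated process with least
mean squared error (MSE) for a prescribed holding time between turning points.
Its theory requires the Lagrange multiplier to stay inside an interval of
convexity and, asymptotically, away from the endpoints. We determine when this
is true and what happens otherwise, for every integration order and without
polynomial decay assumptions. For each target, separation holds outside a
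closed Lebesgue null set of holding times. This set is finite for
geometrically decaying weights. It can have Hausdorff dimension one, with norm
convergence failing on it, even for weights that decay faster than any power.
At every holding time the multipliers and the MSE converge, the weak limit of
the filters has a closed form, and the frontier is continuously differentiable.
Under the autocorrelation constraint the frontier also bounds nonlinear
predictors. For the random walk it is $1/\sin(\pi/ht)-1$. If the turning points
of nonlinear predictors are counted directly, the optimal MSE is asymptotically
$ht/18$ instead of $ht/\pi$.
\end{abstract}

\section{Introduction}

A real-time trend should stay close to its target and should seldom change
direction. The Smooth Sign Accuracy (SSA) criterion of Wildi (2024, 2026a)
measures the second property by the holding time (HT), the mean duration
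between sign changes. For a Gaussian predictor the HT is a function of the
first-order autocorrelation, ACF(1). Wildi (2026b) develops the version for
integrated series, I-SSA, and its Accuracy-Smoothness (AS) frontier.

That paper has two main results, both derived for integration order $d=1$.
Its Theorem 1 solves the problem of length $L$ through a multiplier
$\lambda^*(L)$ in an interval $J_{++}(L)$ on which the Hessian is positive
definite. Its Theorem 2 gives decay and convergence of the filters as
$L\to\infty$, which is what justifies the interpretation of the criterion. The
second theorem assumes polynomial decay, (A1)--(A2), and uniform separation of
$\lambda^*(L)$ from the boundary of $J_{++}(L)$, (A3). Assumption (A3) concerns
the unknown solution and is checked only numerically. The issue also affects
the first theorem, because a multiplier in $J_{++}(L)$ need not exist
(Appendix \ref{disc}).

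We prove that \emph{for every target, (A3) holds at almost every HT}, and that
`almost every' cannot be replaced by any bound below one on the dimension of
the exceptions. We also solve the limiting problem at every HT, exceptional or
not. The results cover all $d\ge1$, dispense with the moving-average
approximation, and extend global optimality from linear filters of a given
length to nonlinear predictors with unbounded memory.

The finite problem is a generalized trust region subproblem, whose optimality
conditions and `hard case' are classical (Mor\'e, 1993; Pong and Wolkowicz,
2014). Gonzalez Zerbo, Maestripieri and Mart\'inez Per\'ia (2023) characterize
when a Hilbert space version is solvable for all data. Here the data are fixed
and only the HT varies, so perturbing the target is not an option. On the
smoothing branch, the HT moves a resonant frequency along the unit circle. We
show that exceptions of positive measure would force the transfer function of
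the target to continue analytically and to satisfy a differential equation,
which the unit root rules out. The bounded Hessian used below is due to Wildi
(2026b), and our closed form is an instance of Wiener--Hopf factorization
(Whittle, 1963).

Section \ref{issa} recalls I-SSA, Section \ref{main} states the results,
Section \ref{app} applies them to trend nowcasting, and Section \ref{concl}
concludes. Counterexamples and proofs are in the appendices.

\section{I-SSA}\label{issa}

Identify a real sequence $v\in\ell^2$ with the function
$v(z)=\sum_{j\ge0}v_jz^j$ on the unit disc $\DD$, with boundary $\TT$. Products
are convolutions, $P_L$ retains the lags $0,\dots,L-1$, and $B$ is the backshift.
Let $D(z)=(1-z)^d$ and $D(B)\tilde x_t=\xi(B)\epsilon_t$, with standardized
white noise $\epsilon_t$. The target is the MSE filter $\gamma_L\in\mathbb R^L$,
with infinite-length version $\gamma$. Put $g=\xi\gamma$, so that
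$D(B)y_{t,MSE}=g(B)\epsilon_t$. We assume throughout:
\begin{itemize}
\item[(A0)] $\xi$ and $1/\xi$ are bounded and holomorphic in $\DD$;
$\gamma_L\to\gamma$ in $\ell^2$; and $g(z)$ has a finite limit $g(1)\ne0$ as
$z\to1$ in $\DD$.
\end{itemize}
For a given target with $\gamma(1)\neq0$, this is weaker than (A1)--(A2). These
require that $\xi$ has no zero in $\overline\DD$ and that, for some $s>1$ and
uniformly in $L$,
\begin{equation}\label{decay}
|\xi_j|+|\gamma_{L,j}|\le C(1+j)^{-s}.
\end{equation}

Let $M$ have entries $1/2$ on the two diagonals adjacent to the main diagonal,
and zeros elsewhere. For $\rho\in(-1,1)$, which corresponds to the Gaussian HT
$ht=\pi/\arccos\rho$, put
\[
N=M-\rho I,\qquad q(v)=\langle Nv,v\rangle,\qquad
\rho_{MSE}=\langle Mg,g\rangle/\|g\|^2 .
\]
A filter $b\in\mathbb R^L$ meets the $d$ cointegration constraints exactly when
$b=\gamma_L-Du$ with $u\in\mathbb R^{L-d}$. The criterion is
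\begin{equation}\label{crit}
J_L=\min\big\{\|\Pi\xi u\|^2:\ q(\Pi\xi b)=0\big\}.
\end{equation}
We treat two versions together. In the \emph{truncated} version, $d=1$ and
$\Pi=P_L$. This is the problem of Theorems 1 and 2 in Wildi (2026b). In the
\emph{exact} version, $d\ge1$ is arbitrary and $\Pi=I$, so that \eqref{crit}
involves the true tracking MSE and the true ACF(1) of the differenced
predictor. Truncation has no effect if $\xi=1$. We make no claim about the
truncated criterion when $d\ge2$ and $\xi\neq1$.

\section{I-SSA without Separation}\label{main}

\subsection{Concept}

The error weights $w=\Pi\xi u$ range over $W_L=\Pi\xi\,\mathbb R^{L-d}$. With
$g_L=\Pi\xi\gamma_L$, problem \eqref{crit} minimizes $\|w\|^2$ on $W_L$ subject
to $c_L(w):=q(g_L-\Pi Dw)=0$. Its Lagrangian is $\|w\|^2+\lambda c_L(w)$. The
limiting constraint function is
\[
c(w)=q(g-Dw)=q(g)-2\langle f,w\rangle+\langle Sw,w\rangle,
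\qquad f=D^\top Ng,\quad S=D^\top ND .
\]
The operators $S$ and $K_\lambda=I+\lambda S$ are Toeplitz. We denote their
symbols by the same letters:
\[
S(z)=(2\eta)^d(1-\rho-\eta),\qquad \eta=\eta(z)=1-\tfrac12(z+1/z).
\]
On $\TT$ we have $0\le\eta\le2$. The symbol $S$ is maximal only at
$\eta_*=d(1-\rho)/(d+1)$ and minimal only at $\eta=2$. Hence $K_\lambda>0$ on
$\TT$ exactly for $\lambda\in\Lambda=(\lambda_-,\lambda_+)$, where
\[
\lambda_-=-\frac{(d+1)^{d+1}}{(2d)^d(1-\rho)^{d+1}},\qquad
\lambda_+=\frac1{4^d(1+\rho)} .
\]
At the endpoints the symbol is nonnegative with finitely many zeros, so the
operator is still injective. Define the \emph{resonant point} $a=a(\rho)\in\TT$
by $\eta(a)=\eta_*$, $\operatorname{Im}a>0$ on the right branch
$\rho>\rho_{MSE}$, and by $a=-1$ otherwise.

\subsection{Solution}

For $\lambda\in\Lambda$ let $w(\lambda)=\lambda K_\lambda^{-1}f$ and
$F(\lambda)=c(w(\lambda))$. We call $\rho$ \emph{regular} if $F$ has a root
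$\lambda^*\in\Lambda$. Otherwise $\rho$ is \emph{exceptional}, and we set
$\lambda^*=\lambda_-$ if $\rho>\rho_{MSE}$ and $\lambda^*=\lambda_+$ if
$\rho<\rho_{MSE}$. Write $K=K_{\lambda^*}$.

\begin{Proposition}\label{prop}
The function $F$ is strictly decreasing. For every $\rho\in(-1,1)$ the equation
$Kw=\lambda^*f$ has a unique solution $w^*\in\ell^2$. Put
\[
v^*=g-Dw^*,\qquad b^*=v^*/\xi,\qquad m=\lambda^*q(v^*),\qquad
J^*(\rho)=\|w^*\|^2+m .
\]
Then $m\ge0$, with $m=0$ for regular $\rho$, and for all $w\in\ell^2$
\begin{equation}\label{cert}
\|w\|^2+\lambda^*c(w)=J^*+\langle K(w-w^*),w-w^*\rangle .
\end{equation}
In particular $J^*\le\lambda^*q(g)$, so $J^*$ is locally bounded in $\rho$.
\end{Proposition}

\subsection{Main Theoretical Results}

\begin{Theorem}[I-SSA at Every Holding Time]\label{th1}
Assume (A0) and let $\rho\in(-1,1)$. For all large $L$, problem \eqref{crit} has
a global minimizer, and each minimizer has a multiplier for which the
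Lagrangian is convex on $W_L$. Let $b_L,w_L,\lambda_L$ be any such choice.
\begin{enumerate}
\item \textbf{Convergence}: $\lambda_L\to\lambda^*$, $J_L\to J^*$, $b_L\to b^*$
weakly, and $\|w_L-w^*\|^2\to m$. The filters converge in $\ell^2$-norm if and
only if $m=0$.
\item \textbf{Closed Form}: Let $\rho\ne\rho_{MSE}$, $k(z)=z^{d+1}K(z)$ and
$\Phi=z^{d+1}g/D$. Then
\begin{equation}\label{closed}
b^*=\frac{z^{d+1}g-Dp}{k\,\xi},
\end{equation}
where $p$ is the polynomial of degree at most $d$ interpolating $\Phi$ at the
$d+1$ zeros of $k$ in $\overline\DD$. Zeros in $\DD$ count with multiplicity.
Zeros on $\TT$ count once, and there $\Phi$ is a radial limit.
\item \textbf{Global Minimum}: Let $\epsilon_t$ be a martingale difference
sequence. Let $y_t$ be any adapted predictor, linear or not, such that
$e_t=y_{t,MSE}-y_t$ and $\epsilon_t$ are jointly weakly stationary. If
$D(B)y_t$ has ACF(1) equal to $\rho$, then $E[e_t^2]\ge J^*(\rho)$. Equality
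holds when $e_t$ is $w^*(B)\epsilon_t$ plus an independent random sinusoid of
frequency $\arg a$ and variance $m$.
\item \textbf{AS-Dilemma}: $J^*$ is continuously differentiable on $(-1,1)$, with
\begin{equation}\label{dilemma}
\frac{dJ^*}{d\rho}=-\lambda^*V,\qquad V=\|v^*\|^2+m|1-a|^{2d}>0 .
\end{equation}
The derivative has the sign of $\rho-\rho_{MSE}$.
\item \textbf{Uniqueness, Decay and Rate}: For regular $\rho$ and large $L$, the
minimizer is unique. If \eqref{decay} also holds, then
$|b_{L,j}|\le C'(1+j)^{-s}$ uniformly in $L$, and
\[
\|b_L-b^*\|+|\lambda_L-\lambda^*|+|J_L-J^*|
=O\big(L^{1/2-s}+\|\gamma_L-\gamma\|\big).
\]
\end{enumerate}
\end{Theorem}

Thus $m$ is the part of the MSE that escapes to infinite lags. If $m>0$, the
limiting filter violates the HT constraint. Our central result shows how rarely
this happens.

\begin{Theorem}[Size of the Exceptional Set]\label{th2}
Fix $d\ge1$, and a model and target satisfying (A0). Let
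$\mathcal E\subset(-1,1)$ be the set of exceptional $\rho$.
\begin{enumerate}
\item[(i)] $\mathcal E$ is relatively closed and has Lebesgue measure zero. Only
finitely many of its points lie below $\rho_{MSE}$.
\item[(ii)] If the coefficients of $g$ decay geometrically, $\mathcal E$ is finite.
\item[(iii)] For $d=1$ and $\xi=1$ there is a target satisfying (A0), and
\eqref{decay} for every $s$, such that $m>0$ on a set of $\rho$ of Hausdorff
dimension one.
\end{enumerate}
\end{Theorem}

\begin{Corollary}\label{cor1}
In the truncated version, (A3) holds for all large $L$ if and only if
$\rho\notin\mathcal E$. Hence, for each target, on an open set of $\rho$ of full
measure and for large $L$, the multiplier $\lambda^*(L)\in J_{++}(L)$ of
Theorem 1 in Wildi (2026b) exists, and (A3) can be deleted from Theorem 2 there.
\end{Corollary}

\section{Applications: Trend Nowcasting}\label{app}

\subsection{The I-SSA Trend of a Random Walk}

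\begin{Corollary}\label{cor2}
Let $d=1$ and $\xi=\gamma=1$. Then every $\rho\in(-1,1)$ is regular. With
$r=\rho/(1+\sqrt{1-\rho^2})$, the limiting predictor and its MSE are
\[
y_t=\rho(1+r)y_{t-1}-ry_{t-2}+(1-\rho)(1+r)\tilde x_t,\qquad
J^*=\frac1{\sin(\pi/ht)}-1 .
\]
\end{Corollary}

For $ht=5.633$ and $ht=7.651$ the formula gives $0.889$ and $1.505$. The
simulated values in Table 3 of Wildi (2026b) are $0.889$ and $1.507$.

\subsection{Turning Points of Nonlinear Predictors}

By Theorem \ref{th1}, nonlinearity gains nothing under the ACF constraint. For a
non-Gaussian predictor, however, the ACF does not determine the rate of turning
points. Say that $y_t$ has \emph{turning rate at most $1/ht$} if there are
adapted signs $\varsigma_t=\pm1$ with $\varsigma_t(y_t-y_{t-1})\ge0$ whose number
$n_T$ of changes up to time $T$ satisfies $\limsup E[n_T]/T\le1/ht$. Let
$J^{\rm all}(ht)$ be the infimum of $\limsup T^{-1}\sum_{t=1}^TE[e_t^2]$ over
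all adapted predictors with this property.

\begin{Proposition}\label{nonlin}
Let $d=1$, let $\epsilon_t$ be standard Gaussian and independent of the past, and
assume $(g-g(1))/(1-z)\in\ell^2$. As $ht\to\infty$,
\[
J^*\big(\cos(\pi/ht)\big)\sim g(1)^2\,\frac{ht}{\pi},\qquad
J^{\rm all}(ht)\sim g(1)^2\,\frac{ht}{18}.
\]
\end{Proposition}

Linearity therefore costs a factor $18/\pi\approx5.7$ at long holding times, for
all such models and targets. The second constant is attained by a drawdown rule
of the type introduced by Alexander (1961). The lower bound is a verification
argument, as used in singular control; see Cai, Rosenbaum and Tankov (2015) for
tracking under other costs.

\section{Conclusion}\label{concl}

Separation of the I-SSA multiplier holds for every target at almost every holding
time, and with finitely many exceptions for geometrically decaying weights. At
the exceptions the frontier remains continuously differentiable, although part
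of the error may escape to infinite lags. We have not addressed estimated
weights or multivariate predictors.

\appendix
\section{Discussion of Theoretical Results}\label{disc}

\textbf{The multiplier can lie outside $J_{++}(L)$.} Take $d=1$, $\xi=1$, $L=2$,
$\gamma_L=(4,-3)$ and $\rho=0<\rho_{\max}(2)=1/2$. The problem is to minimize
$u^2$ subject to $(4-u)(u-3)=0$. The feasible points $u=3,4$ have multipliers
$-6$ and $8$. The Hessian of Wildi (2026b) is
\[
\begin{pmatrix}2&1+\lambda/2\\1+\lambda/2&1\end{pmatrix},
\]
which is indefinite at both values. Assertion 2 of his Theorem 1 therefore needs
a qualification, such as that of Corollary \ref{cor1}. Its proof produces a
feasible filter but does not locate the multiplier.

\medskip\noindent
\textbf{An explicit exception.} Take $d=1$, $\xi=1$, $\gamma=(3-2z)^2$ and
$\rho=1/2$, so $\lambda_-=-8$. The vector $w=8-4z$ gives $v=g-Dw=1$ and satisfies
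$w=-8D^\top Nv$, while $q(v)=-1/2$. By the remark after the proof of Proposition
\ref{prop}, $m=4$ and $J^*=84$. Every finite-length solution has HT three, yet
the solutions converge weakly to the identity filter, which has HT two.

\section{Proofs}

\subsection{Proposition \ref{prop}}

The operator $D^\top$ is injective on $\ell^2$. So is $N$, because $Nv=0$ forces
$v_j\propto\sin((j+1)\arccos\rho)$. Thus $f\ne0$. If $\mu$ is the spectral measure
of $S$ at $f$, then
\begin{equation}\label{sec}
F(\lambda)=q(g)-\lambda\int\frac{2+\lambda\nu}{(1+\lambda\nu)^2}\,d\mu(\nu),
\qquad F'(\lambda)=-2\int\frac{d\mu(\nu)}{(1+\lambda\nu)^3}<0 .
\end{equation}
Since $F(0)=q(g)=(\rho_{MSE}-\rho)\|g\|^2$, the multiplier $\lambda^*$ has the
sign of $\rho_{MSE}-\rho$.

For regular $\rho$ take $w^*=w(\lambda^*)$. For exceptional $\rho$, we have
$\lambda F(\lambda)>0$ for $\lambda$ strictly between $0$ and $\lambda^*$. As
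$2+\lambda\nu>1$, \eqref{sec} gives $\|w(\lambda)\|^2\le\lambda q(g)$ there. The
factor $|\lambda|/(1+\lambda\nu)$ increases as $\lambda$ moves towards $\lambda^*$.
By monotone and dominated convergence, $w(\lambda)$ has a norm limit $w^*$. It
satisfies $Kw^*=\lambda^*f$ and $m\ge0$. Uniqueness follows from injectivity of
$K$, and \eqref{cert} by completing the square. \qed

\medskip\noindent
\textbf{Remark.} Suppose $K_{\lambda_-}w=\lambda_-f$ and $c(w)<0$. By the spectral
theorem, $w(\lambda)=(\lambda/\lambda_-)K_\lambda^{-1}K_{\lambda_-}w\to w$ as
$\lambda\downarrow\lambda_-$. Hence $F<0$ on $\Lambda$, so $\rho$ is exceptional,
$w^*=w$ and $m>0$.

\subsection{Theorem \ref{th1} and Corollary \ref{cor1}}

\textbf{Preamble.} The equation for $w^*$ reads
\begin{equation}\label{stat}
w^*=\lambda^*D^\top Nv^*,\qquad\text{and}\qquad D^\top Nv^*\ne0 ,
\end{equation}
since otherwise $v^*=w^*=0$ and so $g=0$. Next, whenever $w=\Pi w$,
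\begin{equation}\label{pos}
\|w\|^2+\lambda q(\Pi Dw)\ge\big(\min_\TT K_\lambda\big)\|w\|^2 .
\end{equation}
For $\Pi=I$ this follows from Parseval's identity. In the truncated version put
$v=P_LDw$ and $\tilde w=(w_0,\dots,w_{L-1},w_{L-1},\dots,w_0)$. Then
$D\tilde w=(v_0,\dots,v_{L-1},0,-v_{L-1},\dots,-v_0)$. Hence $q(D\tilde w)=2q(v)$
and $\|\tilde w\|^2=2\|w\|^2$, and the first case applies.

Every $w\in\ell^2$ is the norm limit of $\Pi\xi P_{L-d}(w/\xi)\in W_L$, and along
any sequence converging to $w$ in norm, $c_L$ tends to $c(w)$.

\medskip\noindent
\textbf{Part 1: Convergence.}

\emph{Step 1: Existence.} The symbol $S$ takes both signs. So there is $c_0>0$
such that, for large $L$, $W_L$ contains unit vectors $h^\pm_L$ with
$\pm q(\Pi Dh_L^\pm)\ge c_0$. Given $w\in W_L$, choose the sign opposite to that of
$c_L(w)$. The quadratic $t\mapsto c_L(w+th_L^\pm)$ then has a real root with
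\begin{equation}\label{repair}
t^2\le|c_L(w)|/c_0 .
\end{equation}
Thus \eqref{crit} is feasible, and it has a minimizer by coercivity.

We use Mor\'e (1993, Theorem 3.2): if a quadratic equality constraint takes both
signs and has a nonzero Hessian, then each global minimizer of a quadratic
objective is a stationary point of a convex Lagrangian. This supplies
$\lambda_L$. Convexity along $h_L^\pm$ gives $|\lambda_L|\le1/c_0$.

\emph{Step 2: Upper bound.} If $m=0$, then $c(w^*)=0$ and $\|w^*\|^2=J^*$. If
$m>0$, then $-1/\lambda^*$ is an extreme value of the symbol $S$, so there are unit
vectors $h_n$ with $\langle Sh_n,h_n\rangle\to-1/\lambda^*$. Replacing $h_n$ by
$z^nh_n$, we may assume $h_n\to0$ weakly. Then
\[
\|w^*+\sqrt m\,h_n\|^2\to J^*,\qquad c(w^*+\sqrt m\,h_n)\to0 .
\]
In both cases, approximation in $W_L$ and \eqref{repair} give
$\limsup J_L\le J^*$. The same argument in $\ell^2$, together with \eqref{cert},
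shows that
\begin{equation}\label{inf}
J^*=\inf\{\|w\|^2:\ w\in\ell^2,\ c(w)=0\}.
\end{equation}

\emph{Step 3: Lower bound.} Let $w_L\to\bar w$ weakly along a subsequence. Write
$w_L=\bar w_L+r_L$, where $\bar w_L\in W_L$ tends to $\bar w$ in norm. Both $r_L$
and $\Pi Dr_L$ tend weakly to zero, so the cross terms vanish in the limit:
\begin{align*}
J_L&=\|w_L\|^2+\lambda^*c_L(w_L)
=\|\bar w\|^2+\lambda^*c(\bar w)+\|r_L\|^2+\lambda^*q(\Pi Dr_L)+o(1)\\
&\ge J^*+\langle K(\bar w-w^*),\bar w-w^*\rangle+o(1),
\end{align*}
by \eqref{cert} and \eqref{pos}. Step 2 and injectivity of $K$ force
$\bar w=w^*$. Hence $J_L\to J^*$, $w_L\to w^*$ weakly, and
$\|w_L-w^*\|^2\to J^*-\|w^*\|^2=m$.

\emph{Step 4: Filters and multipliers.} The vectors $v_L=g_L-\Pi Dw_L$ and
$b_L=\Pi(v_L/\xi)$ tend weakly to $v^*$ and $b^*$, and in norm if $m=0$. Conversely,
norm convergence of $b_L$ gives $q(v^*)=\lim q(\Pi\xi b_L)=0$, so $m=0$.
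Stationarity means that
$\langle w_L,h\rangle=\lambda_L\langle Nv_L,\Pi Dh\rangle$ for $h\in W_L$. Testing
with norm-convergent $h$ shows that each limit point $\bar\lambda$ of $\lambda_L$
satisfies $w^*=\bar\lambda D^\top Nv^*$. By \eqref{stat}, $\bar\lambda=\lambda^*$.

\medskip\noindent
\textbf{Part 2: Closed Form.} Fix $\lambda\in\mathbb R$ and $v\in\ell^2$. We claim
that $w=(g-v)/D$ lies in $\ell^2$ and solves $K_\lambda w=\lambda f$ if and only if
\begin{equation}\label{alg}
z^{d+1}g-Dp=z^{d+1}K_\lambda(z)\,v\quad\text{for a real polynomial $p$ of degree
at most $d$.}
\end{equation}
Indeed, the equation is $w=\lambda D^\top Nv$. It says that $w$ is the part with
nonnegative powers of $\lambda D(1/z)(1-\rho-\eta)v$, whose lowest possible power
is $z^{-d-1}$. Therefore
\[
z^{d+1}w=p+\lambda z^{d+1}D(1/z)(1-\rho-\eta)v ,
\]
and multiplication by $D$ gives \eqref{alg}. Conversely, \eqref{alg} implies the
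last display. As $w$ is holomorphic in $\DD$, it then lies in $\ell^2$ and solves
the equation.

For $\lambda=\lambda^*\neq0$ we obtain \eqref{closed} and
\begin{equation}\label{contact}
\Phi-p=kv^*/D .
\end{equation}
The polynomial $k$ has degree $2d+2$ and satisfies $k(0)\ne0$, $k(1)=1$. Its zeros
are invariant under $z\mapsto1/z$, and those on $\TT$ are double. Since
$|v^*(z)|\le\|v^*\|(1-|z|)^{-1/2}$, \eqref{contact} gives the $d+1$ interpolation
conditions.

\medskip\noindent
\textbf{Part 3: Global Minimum.} We may centre $e_t$. By adaptedness,
$w_j=E[e_t\epsilon_{t-j}]$ vanishes for $j<0$. Hence $e_t=w(B)\epsilon_t+r_t$ with
$w\in\ell^2$, where $r_t$ is stationary and uncorrelated with all innovations. Let
$\sigma$ be the spectral measure of $r_t$. The ACF condition is
$c(w)+\int S\,d\sigma=0$. Add $\lambda^*$ times this to
$E[e_t^2]=\|w\|^2+\sigma(\TT)$ and use \eqref{cert}:
\[
E[e_t^2]=J^*+\langle K(w-w^*),w-w^*\rangle+\int K\,d\sigma\ge J^* .
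\]
If $w=w^*$ and $\sigma$ has mass $m$ on $\{a,\bar a\}$, then the constraint holds
and there is equality.

\medskip\noindent
\textbf{Part 4: AS-Dilemma.} Mark by a tilde the optimal objects at $\tilde\rho$,
including the measure of Part 3. With $c$, $S$ and $K$ taken at $\rho$, we have
$c(\tilde w)+\int S\,d\tilde\sigma=(\tilde\rho-\rho)\tilde V$. So \eqref{cert} gives
\[
\tilde J-J^*+\lambda^*(\tilde\rho-\rho)\tilde V=\int K\,d\tau\ge0,\qquad
d\tau=|\tilde w-w^*|^2\frac{d\omega}{2\pi}+d\tilde\sigma .
\]
Exchanging $\rho$ and $\tilde\rho$ yields
\begin{equation}\label{squeeze}
-\lambda^*(\tilde\rho-\rho)\tilde V\le\tilde J-J^*\le
-\tilde\lambda(\tilde\rho-\rho)V .
\end{equation}
All factors are locally bounded. As $\tilde\rho\to\rho$, it follows that
$\tilde J\to J^*$ and $\int K\,d\tau\to0$. Hence $\tilde w\to w^*$ weakly,
$\tau(\TT)\to m$, and $\tau$ concentrates at the zeros of $K$. Consequently
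$\tilde V=\|v^*\|^2+\int|D|^2d\tau+o(1)\to V$. Weak limits in \eqref{stat} give
$\tilde\lambda\to\lambda^*$. Now \eqref{squeeze} proves \eqref{dilemma}, with a
continuous right-hand side.

\medskip\noindent
\textbf{Part 5: Uniqueness, Decay and Rate.} For regular $\rho$, \eqref{pos} makes
the Lagrangian uniformly strongly convex for $\lambda$ near $\lambda^*$. This
gives uniqueness.

Assume \eqref{decay}, and let $\Xi$ be multiplication by $\xi$. On
$\mathbb R^{L-d}$ the normal equations are
\[
G_Lu_L=\lambda_LP_{L-d}\Xi^\top\Pi D^\top\Pi Ng_L,\qquad
G_L=P_{L-d}\Xi^\top\Pi\,(I+\lambda_LD^\top\Pi N\Pi D)\,\Pi\Xi .
\]
Since $\|u\|\le\|1/\xi\|_\infty\|\Pi\xi u\|$, the $G_L$ are uniformly positive
definite for large $L$. Convolution preserves decay of order $s>1$. So, uniformly
in $L$, the entries of $G_L$ are $O((1+|i-j|)^{-s})$ and those of the right-hand
side are $O((1+j)^{-s})$. By Jaffard (1990), a matrix with this off-diagonal decay
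that is invertible on $\ell^2(\mathbb Z)$ has an inverse with the same order of
decay. Apply this once, to the block diagonal matrix $I\oplus\bigoplus_LG_L$. We
get $|u_{L,j}|\le C(1+j)^{-s}$ uniformly in $L$. The same order of decay follows for
$b_L$, and for $w^*/\xi$, $w^*$ and $v^*$.

Put $\varepsilon_L=L^{1/2-s}+\|\gamma_L-\gamma\|$. Let $w_L(\lambda)$ minimize the
Lagrangian on $W_L$, and let $F_L(\lambda)=c_L(w_L(\lambda))$. The vector
$\Pi\xi P_{L-d}(w^*/\xi)$ is within $O(\varepsilon_L)$ of $w^*$. By \eqref{stat}, the
gradient of the $\lambda^*$-Lagrangian at this vector is $O(\varepsilon_L)$. Hence
$w_L(\lambda^*)=w^*+O(\varepsilon_L)$ and $F_L(\lambda^*)=O(\varepsilon_L)$.

Formula \eqref{sec} also holds on $W_L$, with $f$ replaced by the projection of
$D^\top\Pi Ng_L$ on $W_L$, which tends to $f\neq0$. Near $\lambda^*$, therefore, $F_L'$
is uniformly negative and $w_L'$ is uniformly bounded. Thus
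$\lambda_L-\lambda^*=O(\varepsilon_L)$, and the other bounds follow. \qed

\medskip\noindent
\textbf{Corollary \ref{cor1}.} The interval $J_{++}(L)$ consists of the $\lambda$
for which the left side of \eqref{pos} is positive definite on $\mathbb R^L$. It
contains $\Lambda$ by \eqref{pos}. Finitely supported test vectors show that its
endpoints tend to $\lambda_\pm$. A root of the secular equation in $J_{++}(L)$ is
the multiplier of a global minimizer, with convex Lagrangian. The claim follows
from $\lambda_L\to\lambda^*$ and Theorem \ref{th2}. \qed

\subsection{Theorem \ref{th2}}

We need a boundary uniqueness lemma. It rests on the Luzin--Privalov theorem: a
holomorphic function with nontangential limit zero on a boundary set of positive
length vanishes identically (Collingwood and Lohwater, 1966, Chapter 8).

\begin{Lemma}\label{uniq}
Let $X$ be holomorphic on $\{\omega+i\tau:\omega\in I,\ 0<\tau<\tau_0\}$, where $I$ is
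an open interval, and let $|X|\le C\tau^{-3/2}$. Let $E\subset I$ be compact and of
positive measure. Suppose that $\chi:E\to\mathbb C$ satisfies
\[
|X(\omega'+i\tau)-\chi(\omega)|\le C\big(\tau^{1/2}+|\omega'-\omega|^{3/2}\big)
\qquad(\omega,\omega'\in E,\ 0<\tau<\tau_0).
\]
Then $X$ is constant.
\end{Lemma}

\begin{proof}
Fix a density point $\omega$ of $E$ and a compact subset $\mathcal C$ of the upper
half-plane. Consider the upper half-disc with centre $\omega+ir^3$ and radius $Rr$.
Take $R$ large and then $r$ small. Seen from any point of $\omega+r\mathcal C$, the
circular arc has harmonic measure at most $1/40$. By density, so does the part of
the diameter not lying above $E$. On the remaining boundary
$|X-\chi(\omega)|=O(r^{3/2})$, and on the whole boundary it is $O(r^{-9/2})$. Since
\[
\tfrac{19}{20}\cdot\tfrac32-\tfrac1{20}\cdot\tfrac92=\tfrac65,
\]
subharmonicity of $\log|X-\chi(\omega)|$ gives $|X-\chi(\omega)|=O(r^{6/5})$ on
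$\omega+r\mathcal C$. As $\mathcal C$ is arbitrary, Cauchy's estimate shows that $X'$
has nontangential limit zero at $\omega$. This holds almost everywhere on $E$, so
$X'\equiv0$.
\end{proof}

The map $\eta$ is conformal from $\DD$ onto the complement of $[0,2]$ in the Riemann
sphere. Denote its inverse by $Z$, and note that $(1-z)^2=-2z\eta(z)$.

\medskip\noindent
\textbf{Step 1: Contact at the resonant point.} A value $\rho$ is regular exactly
when $F$ takes both signs on $\Lambda$. This is an open condition, so $\mathcal E$ is
relatively closed.

For $\rho\in\mathcal E$, the point $a$ is a double zero of $k$. From
\eqref{contact}, the bound $|v^*(z)|\le\|v^*\|(1-|z|)^{-1/2}$ and Cauchy's estimate,
\begin{equation}\label{stolz}
|\Phi(z)-p(z)|\le C(1-|z|)^{3/2},\qquad|\Phi'(z)-p'(z)|\le C(1-|z|)^{1/2}
\end{equation}
whenever $|z-a|\le3(1-|z|)$. By Proposition \ref{prop}, $\|w^*\|$ and $\|v^*\|$ are
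locally bounded in $\rho$. Hence so are $C$ and the coefficients of $p$.

\medskip\noindent
\textbf{Step 2: Interpolation near the unit root.} Let $x_1,\dots,x_n$ be distinct
and nonzero. Put $\Theta(x)=\prod_j(1-x/x_j)$ and suppose that
$\Theta(x)\Theta(-x)\equiv1\pmod{x^d}$. Let $Q$, of degree less than $n$, interpolate
$x^{-d}$ at the $x_j$. Then
\begin{equation}\label{rem}
1-x^dQ(x)=\Theta(x)R(x),\qquad\deg R\le d-1,\qquad R(x)\equiv\Theta(-x)\pmod{x^d}.
\end{equation}
The congruence follows on multiplying the first identity by $\Theta(-x)$.

Now let a function $G$ satisfy $(1-z)^dG(z)\to G_0$ as $z\to1$, and let
$p_\varepsilon$ interpolate $G$ at nodes $1-\varepsilon(x_j+o(1))$. Lagrange's formula
gives, coefficientwise,
\begin{equation}\label{blow}
\varepsilon^dp_\varepsilon(1-\varepsilon x)\to G_0\,Q(x)\qquad(\varepsilon\downarrow0).
\end{equation}

\medskip\noindent
\textbf{Step 3: The left branch.} With $t=\eta/2$ and $\kappa=2/(1+\rho)>1$,
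\[
K_{\lambda_+}=(1-t)(1+t+\dots+t^{d-1}+\kappa t^d).
\]
For every $\kappa>0$ the roots $t_1,\dots,t_d$ of the second factor avoid $[0,\infty)$.
Put $\alpha_j=Z(2t_j)$.

Suppose there is an exceptional $\rho<\rho_{MSE}$. By \eqref{stolz}, $\Phi$ and $\Phi'$
have radial limits $\beta_0,\beta_1$ at $-1$. Define
\[
G(z)=\frac{\Phi(z)-\beta_0-\beta_1(z+1)}{(z+1)^2},
\]
which does not depend on $\rho$. At each exceptional $\rho<\rho_{MSE}$ we have
$p(-1)=\beta_0$ and $p'(-1)=\beta_1$. By \eqref{contact}, $G$ then agrees at the
$\alpha_j$, with multiplicity, with a polynomial of degree at most $d-2$ (zero if
$d=1$). So the divided difference $G[\alpha_1,\dots,\alpha_d]$ vanishes. It is
holomorphic and symmetric in the $t_j$, hence real analytic in $\kappa\in(0,\infty)$.

As $\kappa\to\infty$, the numbers $\kappa^{1/d}t_j$ tend to the $d$-th roots $\tau_j$ of
$-1$. Thus $\alpha_j=1-\varepsilon(x_j+o(1))$, with $\varepsilon=2\kappa^{-1/(2d)}$,
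$x_j^2=-\tau_j$ and $\operatorname{Re}x_j>0$. Here
$\Theta(x)\Theta(-x)=1+(-x^2)^d$, so Step 2 applies with $n=d$ and $G_0=g(1)/4$. The
coefficient of $x^{d-1}$ in $R$ is $\sum x_j/\prod x_j\ne0$. Hence $Q$ has degree
exactly $d-1$, and by \eqref{blow} the divided difference is nonzero for large
$\kappa$. It therefore has finitely many zeros in $[1,\infty)$.

\medskip\noindent
\textbf{Step 4: Analytic continuation on the right branch.} With $t=\eta/\eta_*$,
\begin{equation}\label{right}
K_{\lambda_-}=1-(d+1)t^d+d\,t^{d+1}=(1-t)^2(1+2t+\dots+d\,t^{d-1}).
\end{equation}
The roots $t_1,\dots,t_{d-1}$ of the last factor avoid $[0,\infty)$. They are simple,
because the derivative of \eqref{right} is $d(d+1)t^{d-1}(t-1)$. The zeros of
$z^{d+1}K_{\lambda_-}$ in $\overline\DD$ are thus
\[
a,\qquad1/a,\qquad\alpha_j(a)=Z(t_j\eta(a))\quad(1\le j<d).
\]
These nodes are distinct and holomorphic in $a$, with $\alpha_j(a)\in\DD$, on a
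neighbourhood $U$ of the open upper half-circle $\TT_+$. Choose $U$ simply connected,
with $U\cap\DD$ connected.

For a polynomial $p$ write $\mathbf p(z)=(p(z),p(1/z))^\top$. If $\deg p\le d$ and
$p=\Phi$ at all $\alpha_j(a)$, differentiating Lagrange's formula gives
\begin{equation}\label{ode}
\mathbf p'(a)=\mathbf A(a)\mathbf p(a)+\mathbf h(a).
\end{equation}
The $2\times2$ matrix $\mathbf A$ and the vector $\mathbf h$ are holomorphic on $U$ and
independent of $p$; the vector involves only the interior values
$\Phi(\alpha_j(a))$. The entry $A_{12}$ never vanishes, because the Lagrange basis
polynomial of the node $1/a$ has a simple zero at $a$.

Let $\mathbf G$ be a fundamental matrix of $Y'=\mathbf AY$ on $U$, and let $Y_0$ solve
$Y'=\mathbf AY+\mathbf h$ there. On $U\cap\DD$ define
\[
\Psi=\frac{\Phi'-A_{11}\Phi-h_1}{A_{12}},\qquad
X=\mathbf G^{-1}\big((\Phi,\Psi)^\top-Y_0\big).
\]
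Since $g\in\ell^2$, we have $|X|\le C(1-|z|)^{-3/2}$ near compact subarcs of $\TT_+$.

Suppose that the exceptional $\rho>\rho_{MSE}$ have positive measure. Take a compact
set of them of positive measure, and let $E\subset\TT_+$ be the set of its resonant
points. For $a\in E$ let $p_a$ be the polynomial in \eqref{contact}, and put
\[
X_a=\mathbf G^{-1}(\mathbf p_a-Y_0),\qquad\chi(a)=X_a(a).
\]
By \eqref{ode}, $X_a'(a)=0$. By \eqref{stolz} and the first row of \eqref{ode},
\begin{equation}\label{radial}
|X(ra)-\chi(a)|\le C(1-r)^{1/2}.
\end{equation}
Let $a,\tilde a\in E$ be at a small distance $\ell$. Apply \eqref{stolz} for both
points at $z=(1-\ell)a$. There $p_a-p_{\tilde a}$ is $O(\ell^{3/2})$ and its derivative
is $O(\ell^{1/2})$. Its second derivative is bounded, so
$(p_a-p_{\tilde a})(\tilde a)=O(\ell^{3/2})$. The polynomials are real, so the same
holds at $1/\tilde a$. Hence $X_a(\tilde a)-\chi(\tilde a)=O(\ell^{3/2})$. Also
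$X_a(\tilde a)-\chi(a)=O(\ell^2)$, because $X_a'(a)=0$. Thus
\[
|\chi(a)-\chi(\tilde a)|\le C|a-\tilde a|^{3/2}.
\]
Together with \eqref{radial}, this lets us apply Lemma \ref{uniq} to each component
of $X(e^{i\zeta})$. So $X$ is constant, and $\Phi$ and $\Psi$ continue holomorphically
to $U$.

On $E$ we have $\Psi(a)=p_a(\bar a)=\overline{\Phi(a)}$. By real analyticity,
$\Psi(a)=\overline{\Phi(a)}=\Phi(\bar a)$ on all of $\TT_+$. For any $a\in\TT_+$, let
$p_a$ now denote the interpolant of $\Phi$ at the $d+1$ nodes. The definition of $\Psi$
and \eqref{ode} give
\begin{equation}\label{tangent}
\Phi'(a)=p_a'(a)\qquad\text{for all }a\in\TT_+ .
\end{equation}

\medskip\noindent
\textbf{Step 5: Contradiction at frequency zero.} Let $a=e^{i\omega}$ with
$\omega\downarrow0$. The nodes are $1-\omega(x+o(1))$, where $x$ runs through $-i$, $i$
and the roots $\sqrt{-t_j}$ with positive real part. The product
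$\Theta(x)\Theta(-x)$ equals \eqref{right} at $t=-x^2$. So Step 2 applies with $n=d+1$
and $G=\Phi$, and
\begin{equation}\label{lim}
\omega^{d+1}p_a'(a)\to-g(1)Q'(-i).
\end{equation}
We claim that
\begin{equation}\label{neq}
Q'(-i)\ne-d(-i)^{-d-1}.
\end{equation}
Otherwise $1-x^dQ$ has a multiple zero at $-i$, so the real polynomial $R$ vanishes at
$\pm i$. So does $\Theta(-x)$. But by \eqref{rem}, $\Theta(-x)-R(x)$ is $x^d$ times a
polynomial of degree exactly one, which cannot vanish at both points.

On the other hand, \eqref{tangent} and \eqref{lim} give
\[
\frac{d}{d\omega}\Phi(e^{i\omega})=\big(-ig(1)Q'(-i)+o(1)\big)\omega^{-d-1},
\]
while (A0) gives $\Phi(e^{i\omega})=(g(1)+o(1))(-i\omega)^{-d}$. Integrating from
$\omega$ to $2\omega$ yields $Q'(-i)=-d(-i)^{-d-1}$, contrary to \eqref{neq}. With
Steps 1 and 3, this proves (i).

\medskip\noindent
\textbf{Step 6: Geometric decay.} Now $g$ is holomorphic near $\overline\DD$, so
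$\Phi'(a)-p_a'(a)$ is real analytic in $\omega\in(0,\pi)$. Since
$\omega^{d+1}\Phi'(a)\to g(1)\,d\,(-i)^{-d-1}$, it is nonzero for small $\omega$, by
\eqref{lim} and \eqref{neq}. By \eqref{stolz} it vanishes at the resonant point of
each exceptional $\rho>\rho_{MSE}$. These points satisfy
$\omega<\arccos\frac{1-d}{1+d}<\pi$, so there are finitely many. With Step 3, this
proves (ii).

\medskip\noindent
\textbf{Step 7: Sharpness.} Let $E\subset[\pi/4,\pi/3]$ be the symmetric Cantor set
whose $n$-th stage has $2^n$ intervals of length $(\pi/12)2^{-n}(n+1)^{-3}$. It has
Hausdorff dimension one, by the mass distribution principle. Its gaps of stage $n$
have length of order $2^{-n}n^{-4}$, so $\log\operatorname{dist}(\cdot,e^{iE})$ is
square integrable on $\TT$.

Under this condition, Taylor and Williams (1972) provide a function $H_1$,
holomorphic in $\DD$ and $C^\infty$ on $\overline\DD$, whose zero set is $e^{iE}$ and
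whose derivatives all vanish there. Put
\[
H_0(z)=H_1(z)\overline{H_1(\bar z)},\qquad H=(2-z)^nH_0,\qquad
\gamma=g=\frac{H+(1-z)p}{z^2},
\]
where the real polynomial $p$ of degree at most one is chosen to cancel the pole.
Then $g$ is $C^\infty$ on $\overline\DD$ and $g(1)=H_0(1)\neq0$. With
$\gamma_L=P_L\gamma$, (A0) holds, and so does \eqref{decay} for every $s$.

For $\omega\in E$ take $\rho=2\cos\omega-1\ge0$. The only zeros of
$k=z^2K_{\lambda_-}$ are the double zeros $e^{\pm i\omega}$. Uniformly in $\omega\in E$,
$H_0/k$ is bounded on $\overline\DD$ and bounded away from zero near $-1$. On $\TT$ the
function $|2-z|$ is maximal only at $-1$. So the ACF(1) of $v=H/k$ tends to $-1$ as
$n\to\infty$, uniformly in $\omega$. Fix $n$ such that $q(v)<0$ for all $\omega\in E$.
Each $v$ satisfies \eqref{alg} with $\lambda=\lambda_-$. The remark after the proof of
Proposition \ref{prop} gives $m>0$, which proves (iii). \qed

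\subsection{Corollary \ref{cor2} and Proposition \ref{nonlin}}

\textbf{Corollary \ref{cor2}.} Let $\theta(z)=1-\rho(1+r)z+rz^2$. It has no zero in
$\overline\DD$, since $|r|<1$ and $|\rho|<1$. Using $\rho(1+r^2)=2r$, one finds
\[
\theta(z)\theta(1/z)=\theta(1)^2-2rS(z).
\]
So $\lambda=-2r/\theta(1)^2$ lies in $\Lambda$. For $v=\theta(1)/\theta$, the function
$z^2-z^2K_\lambda v=z^2-z^2\theta(1/z)/\theta(1)$ is a polynomial of degree at most two
that vanishes at $1$. Thus \eqref{alg} holds. The Yule--Walker equations show that $v$
has ACF(1) equal to $\rho$ and that $\|v\|^2=\theta(1)^2/((1-r^2)(1-\rho^2))$. Hence
$\rho$ is regular and $b^*=v$. By \eqref{dilemma},
$dJ^*/d\rho=\rho(1-\rho^2)^{-3/2}$. As $J^*(0)=0$, we get
$J^*=(1-\rho^2)^{-1/2}-1$. \qed

\medskip\noindent
\textbf{Proposition \ref{nonlin}.}

\emph{Step 1: Reduction.} Up to an initial value, $y_{t,MSE}$ is $g(1)$ times a standard
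random walk plus a stationary term with weights $(g-g(1))/(1-z)$ (Beveridge and Nelson,
1981). By \eqref{inf} and the triangle inequality, removing that term changes
$\sqrt{J^*}$ and $\sqrt{J^{\rm all}}$ by a bounded amount. We may therefore take the
target to be a standard random walk $\tilde x_t$. The first claim now follows from
Corollary \ref{cor2}.

\emph{Step 2: Lower bound.} For $h>0$ let $\psi'(x)=-\frac23(x-h/3)^2(x+2h/3)$ on
$[-2h/3,h/3]$, and $\psi'=0$ elsewhere. Then $\psi$ is nonincreasing, has a Lipschitz
derivative, and has oscillation $h^4/18$. Moreover $\frac12\psi''(x)\ge h^2/9-x^2$
almost everywhere. It\^o's formula over unit time gives
\[
E\,\psi(x\pm\epsilon_t)-\psi(x)\ge h^2/9-x^2-1/2 .
\]
Put $X_t=\varsigma_te_t$. If $\varsigma_{t+1}=\varsigma_t$, then
$X_{t+1}\le X_t+\varsigma_t\epsilon_{t+1}$. In all cases, therefore,
\[
\psi(X_{t+1})\ge\psi(X_t+\varsigma_t\epsilon_{t+1})
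-\tfrac{h^4}{18}\,1_{\{\varsigma_{t+1}\ne\varsigma_t\}} .
\]
Take expectations and average over $t$. As $\psi$ is bounded,
$J^{\rm all}\ge h^2/9-1/2-h^4/(18\,ht)$. The choice $h^2=ht$ gives
$J^{\rm all}\ge ht/18-1/2$.

\emph{Step 3: Upper bound.} During an upward phase, let $y_t$ be the running maximum of
$\tilde x$ in that phase, minus $h/3$. Start a downward phase as soon as the drawdown
$R_t$ from this maximum is at least $h$, and then use the running minimum plus $h/3$.
Continue symmetrically. The predictor is monotone within each phase, and its jump at a
switch has the new direction.

Up to sign the phases are independent and identically distributed, and
$|e_t|=|R_t-h/3|$. Let $T_h$ be the length of a phase. Each block of $\lceil h^2\rceil$
steps ends the phase with probability bounded below, so $T_h/h^2$ is uniformly
integrable. By Donsker's theorem, $R_{\lfloor h^2t\rfloor}/h$ tends to reflected
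Brownian motion started at $0$ and stopped at $1$. This process has mean occupation
density $2(1-x)$ on $[0,1]$. Hence
\[
E[T_h]\sim h^2,\qquad
E\sum_{t<T_h}e_t^2\sim h^4\int_0^12(1-x)(x-\tfrac13)^2dx=\frac{h^4}{18}.
\]
Choose $h^2\sim ht$ with $E[T_h]\ge ht$. The renewal-reward theorem gives a turning rate
at most $1/ht$ and MSE $(1+o(1))\,ht/18$. \qed

\end{document}
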